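# HOW MUCH MUST AN UNSUPERVISED REPRESENTATION LEAK? SHARP MINIMAX RATES FOR SEMANTIC PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature-selective encryption protects one block of a learned representation and sends the other in the clear. It is known that a model which fits unlabelled data exactly can leak an arbitrary amount of information about a private concept through its public block. That result exhibits bad models, but it does not say how well the best learner can do. We determine this up to constant factors. Suppose that there are $k$ public factors, that the unknown concept has regular level sets, and that the public block has root-mean-square gradient at most $L$. The minimax leakage of unsupervised learning is of order $L^{-k}$ if the block has fewer than $k$ components, of order $L^{-k}\log L$ if it has exactly $k$, and infinite if it has more. The lower bounds hold for every learner, including randomised learners with unlimited data. The upper bounds are attained by an explicit invertible model that is fully known to the eavesdropper.

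## 1 INTRODUCTION

In joint source-channel-encryption coding (JSCEC), a transmitter can save resources by encrypting only part of a latent layer. Secrecy then depends on what the remaining part reveals. Anonymous (2026, Theorem 1) shows that the data distribution does not determine this leakage. Rotating two Gaussianised factors by an angle $\theta$ preserves the fit to the data and produces leakage $-\log\cos\theta$. The construction follows the non-identifiability results of Hyvärinen & Pajunen (1999) and Locatello et al. (2019). Stadler et al. (2024) prove a related impossibility for worst-case attributes of a given representation.

Positive results usually proceed by identifying the factors. They use paired observations (Locatello et al., 2020; von Kügelgen et al., 2021; Lyu et al., 2022) or restrictions on the Jacobian of the generator (Simon et al., 2026). Hiding a factor, however, need not require isolating it. Modular sums hide each of several known independent variables (Rassouli et al., 2019). For discrete sources, hashing with a public seed gives secrecy from an entropy assumption alone (Impagliazzo et al., 1989; Dodis & Smith, 2005). To our knowledge, no earlier result determines the leakage attainable by a smooth invertible model whose public block is observed with infinite precision.

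We replace the existence statement of Anonymous (2026) by a bound on all unsupervised learners, and we show that this bound is sharp. Our contributions are the following.

1. We extend the impossibility of zero leakage to every informative encoder, whether deterministic or stochastic, and compute its worst-case leakage (Proposition 1).

2. We determine the minimax leakage in every dimension, including the logarithmic factor that appears when the latent blocks have the same sizes as the true blocks (Theorem 1).

3. We construct one learner that attains the optimal rate for every regular concept. Without any regularity bound, its leakage still vanishes in total variation (Theorem 2).

## 2 SEMANTIC PRIVACY WITHOUT SUPERVISION

We first define the model, then state the limits of unsupervised learning, and then describe a learner that attains them. All proofs are in Appendix A.1.

### 2.1 General Model

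The factors $s=(s_{\mathbb P},s_{\mathbb C})\in\mathbb R^{d-k}\times\mathbb R^{k}$, with $1\le k<d$, are independent and have smooth positive densities on open intervals. The observation is $u=g^*(s)$ for a smooth diffeomorphism $g^*$. A *ground truth* is any smooth diffeomorphism that carries $p(s)$ to $p(u)$. Unlabelled data cannot distinguish between ground truths.

Fix a diffeomorphism $u\mapsto w$ such that $w\sim\mathcal N(0,I_d)$. One can be chosen from $p(u)$ alone, and we measure all derivatives in these coordinates. A ground truth is *rotated* if its factors are coordinatewise increasing functions of $Qw$ for some $Q\in SO(d)$. This is the ambiguity used by Anonymous (2026), with all rotations allowed.

**Definition 1** *A ground truth is $B$-regular if there is a smooth diffeomorphism $\psi:\mathbb R^{d-k}\times\mathbb R^k\to\mathbb R^d$ satisfying*
$$\|D\psi\|,\ \|D\psi^{-1}\|,\ \|D^2\psi\|\le B$$
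*everywhere, such that, for $(t,x)=\psi^{-1}(w)$, the variables $t$ and $s_{\mathbb P}$ determine each other.*

Rotated ground truths are $1$-regular, so regularity does not restore identifiability.

Following Anonymous (2026), a model is *admissible* if it has a factorised latent density and a decoder that carries this density to $p(u)$. We take the decoder to be a smooth diffeomorphism. Its inverse is the encoder $u\mapsto(z_{\mathbb P},z_{\mathbb C})$. Let $q\ge1$ be the dimension of the public block $z_{\mathbb C}$. The setting of Anonymous (2026) is $q=k$.

**Definition 2** *An unsupervised learner is an admissible model indexed by a random seed $\omega$. The seed is independent of the transmitted sample, and its law is the same under all ground truths. The leakage of the learner is $I(s_{\mathbb P};z_{\mathbb C}\mid\omega)$. Its sensitivity is $(\mathbb E\|D_wv\|_F^2)^{1/2}$, where $v$ is obtained by applying to each component of $z_{\mathbb C}$ its distribution function under the model.*

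The seed may contain any number of unlabelled training samples, and the learner may know $p(u)$ exactly. Conditioning on $\omega$ gives the whole model to the eavesdropper. For each seed, $v$ is uniform on $(0,1)^q$, so rescaling latent components does not change the sensitivity.

### 2.2 Limits of Unsupervised Learning

We begin with a fixed encoder, about which we assume almost nothing.

**Proposition 1** *Let $z$ be a random vector obtained from $u$ through any channel with $I(u;z)>0$. Then $I(s_{\mathbb P};z)>0$ for Haar-almost every rotated ground truth. Moreover, the supremum of $I(s_{\mathbb P};z)$ over all ground truths equals $I(u;z)$.*

For an admissible model, $I(u;z_{\mathbb C})=\infty$, which recovers the unbounded leakage found by Anonymous (2026). In both statements the worst ground truth depends on the encoder. In a communication system, the concept exists before the seed is drawn. The corresponding quantity is
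$$\mathcal L(L,B)=\inf_{\text{learners of sensitivity}\,\le L}\ \ \sup_{B\text{-regular ground truths}}\ I(s_{\mathbb P};z_{\mathbb C}\mid\omega).$$
Our main result determines it.

**Theorem 1** *There are $B_0$ and $L_0$, depending only on $d$, such that for all $B\ge B_0$ and $L\ge L_0$,*
$$\mathcal L(L,B)\asymp\begin{cases}L^{-k},&q<k,\\ L^{-k}\log L,&q=k,\end{cases}\qquad\text{and}\qquad \mathcal L(L,B)=\infty\ \text{ for }q>k. \tag{1}$$
*The constant in the lower bounds depends only on $d$, and the constant in the upper bounds only on $d$ and $B$. A lower bound of order $L^{-k}$ already holds over rotated ground truths.*

Thus, for $q=k$, leakage $\epsilon$ can be guaranteed with sensitivity of order $(\epsilon^{-1}\log\epsilon^{-1})^{1/k}$, and with no smaller order. The lower bounds do not use invertibility. They hold whenever $v$ is a $C^1$ function of $w$ that is uniform for each seed.

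### 2.3 Proposed Method

We fold random projections of the data. Periodic functions of random projections also appear in random Fourier features (Rahimi & Recht, 2007) and universal quantisation (Boufounos, 2012). Folding alone is neither smooth nor invertible, so we round the folds and add a small triangular term.

Let $q\le k$. The seed $\omega=(R,\lambda,\varphi)$ has independent parts: $R$ is Haar on $O(d)$, $\lambda$ is uniform on $[1,2]$, and $\varphi$ is uniform on $[0,2)^q$. Write $Rw=(y_0,\dots,y_{d-1})$.

Let $T(\tau)=\operatorname{dist}(\tau,2\mathbb Z)$. Let $T_\eta$ be its convolution with a standard even mollifier supported on $[-\eta,\eta]$. For a large frequency $N$, set
$$\tau_j=\lambda Ny_j+\varphi_j,\qquad f_j=T_\eta(\tau_j)+\varepsilon_jy_{j-1},\qquad 1\le j\le q. \tag{2}$$
The small parameters are
$$\Lambda_0=1,\qquad \varepsilon_j=\frac{N^{-a}}{\Lambda_{j-1}},\qquad \Lambda_j=\frac{6N\Lambda_{j-1}}{\varepsilon_j},\qquad \eta=\frac{N^{-a}}{\Lambda_q}, \tag{3}$$
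where $a=a(d)>0$ is fixed in the proof.

Finally, apply the transform of Rosenblatt (1952) to $(f_1,\dots,f_q,y_q,\dots,y_{d-1})$. That is, replace each coordinate by its conditional distribution function given the preceding coordinates and the seed. The first $q$ outputs form $z_{\mathbb C}$, and the others form $z_{\mathbb P}$.

**Theorem 2** *For all sufficiently large $N$, depending only on $d$, this learner has the following properties.*

*(i) It is admissible for every seed, and its sensitivity is at most $C(d)N$.*

*(ii) For every $B$-regular ground truth, its leakage is at most $C(d,B)N^{-k}$ if $q<k$, and at most $C(d,B)N^{-k}\log N$ if $q=k$.*

*(iii) For every ground truth, regular or not, as $N\to\infty$,*
$$\mathbb E_\omega\big\|P_{s_{\mathbb P},z_{\mathbb C}\mid\omega}-P_{s_{\mathbb P}}\otimes P_{z_{\mathbb C}\mid\omega}\big\|_{\rm TV}\to0 .$$

The construction does not depend on $k$ or $B$. The same learner therefore protects every regular concept of dimension at most $d-q$, each at its own optimal rate.

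### 2.4 Consequences for Encryption

Suppose that the private channel symbols have constant norm and are multiplied by an independent secret Haar rotation. Suppose also that the public symbols depend on the sample only through $z_{\mathbb C}$. The whole channel input then leaks at most as much as $z_{\mathbb C}$ (Anonymous, 2026, Proposition 2). Applying this for each seed transfers Theorem 2(ii) to the transmitted signal. Encrypting $d-k$ latent components thus gives arbitrarily small leakage without labels or pairs.

This does not give keyless access to the public factors. For any unsupervised learner, the Haar average of $I(s_i;z_{\mathbb C}\mid\omega)$ over rotated ground truths is the same for all $i$, because the rows of a Haar matrix have the same law. Choosing which factors stay visible still requires additional information, such as supervision.

## 3 CONCLUSION

Unsupervised learning cannot guarantee zero leakage, but it can approach zero, and Theorem 1 gives the exact order of the sensitivity that this costs. The result concerns fixed dimension and large $L$, and it averages over a seed drawn independently of the concept. Our decoder is exact but poorly conditioned, and we make no claim about reconstruction over a noisy channel. Determining the rate under an additional constraint on the decoder remains open.

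## A APPENDIX

### A.1 PROOFS

Logarithms are natural, $\gamma_n$ is the standard Gaussian density on $\mathbb R^n$, and $\mathcal U$ is the uniform law on $[0,1]^q$. Positive constants $c,C$ may change between lines. Auxiliary notation is local to each proof.

We use the following standard facts about a random vector with a positive Schwartz density. Its Rosenblatt transform is a smooth diffeomorphism onto the open cube, and the output is uniform. For each $j$, the first $j$ inputs and the first $j$ outputs determine each other.

#### Proof of Proposition 1

The first claim follows from a Cramér–Wold argument (cf. Cuesta-Albertos et al., 2007). Choose a Borel set $A$ such that $F(w)=\Pr(z\in A\mid w)-\Pr(z\in A)$ is not almost surely zero. The Fourier transform of $F\gamma_d$ is analytic and not identically zero, so its zero set is null. If $z$ is independent of $\theta\cdot w$, this transform vanishes on the line $\mathbb R\theta$. Such directions $\theta$ therefore form a null set. The claim follows because the first row of a Haar matrix is uniform on the sphere.

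For the second claim, data processing gives $I(s_{\mathbb P};z)\le I(u;z)$. For the reverse inequality, transform $w$ coordinatewise to a uniform point $U$ of the cube. Partition the cube into $2^{nd}$ dyadic cells, and also into $2^{nd}$ equal slabs along the first coordinate. Let $\sigma$ map the cells affinely onto distinct slabs. Then $\sigma$ preserves volume, and its first coordinate determines the cell.

For $d\ge2$, every volume-preserving map of the cube is an $L^2$ limit of smooth volume-preserving diffeomorphisms (Brenier & Gangbo, 2003). Each such diffeomorphism, followed by the quantile functions of $p(s)$, gives the factors of a ground truth. Mutual information is weakly lower semicontinuous, so the supremum is at least $I(\text{cell of }U;z)$. This increases to $I(u;z)$ as $n\to\infty$. ∎

#### Proof of Theorem 1

Suppose $q>k$. Given $(\omega,s_{\mathbb P})$, the block $z_{\mathbb C}$ lies in a smooth image of a $k$-dimensional set, which is null in $\mathbb R^q$. Given $\omega$ alone, it has a density. Hence the leakage is infinite.

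For $q\le k$, the upper bounds follow from Theorem 2 with $N=L/C(d)$. It remains to prove the lower bounds. Constants in this proof depend only on $d$.

*Step 1: reduction to a scalar concept.* Let $n=k+1$ and split $w=(w',w'')\in\mathbb R^{d-n}\times\mathbb R^n$. We use concepts $(w',t)$, where the scalar function $t=t(w'')$ is drawn from a prior that does not depend on the seed. Since $v$ is uniform for each seed, the leakage equals
$$\mathbb E\,\mathrm{KL}(P_{v\mid\omega,w',t}\,\|\,\mathcal U).$$
With probability at least $1/2$ over $(\omega,w')$, the restriction of $v$ to $w''$ has mean squared gradient at most $2L^2$.

We may therefore fix a $C^1$ map $v:\mathbb R^n\to[0,1]^q$ with $\int\|Dv\|_F^2\gamma_n\le2L^2$, and bound from below the prior mean of
$$\mathcal D(t)=\mathbb E\,\mathrm{KL}(P_{v\mid t}\,\|\,\mathcal U).$$
This restriction of $v$ need not be uniform.

For $j\in\mathbb Z^q\setminus\{0\}$, define
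$$G_j=e^{2\pi i\,j\cdot v}\gamma_n,\qquad Y_j(t)=p(t)\,\mathbb E[e^{2\pi i\,j\cdot v}\mid t],$$
where $p$ is the density of $t$. We have $\|G_j\|_2=\|\gamma_n\|_2$ and $\|\nabla G_j\|_2\le CL|j|$. By Plancherel's theorem and Chebyshev's inequality, for $M_j=CL|j|$ with $C$ large enough,
$$\int_{|\zeta|\le M_j}|\widehat G_j(\zeta)|^2\,d\zeta\ge\tfrac12\|\gamma_n\|_2^2. \tag{4}$$
Here and below in this proof, the Fourier transform is unitary.

*Step 2: flat concepts.* This step adapts the Fourier-slice argument of Kolountzakis (2007). Let $t=\theta\cdot w''$ with $\theta$ uniform on the sphere, and let $\mathcal D_0$ be the mean of $\mathcal D(t)$. These concepts come from rotated ground truths. Pinsker's inequality and $p\le1$ give
$$2\mathcal D(t)\ge\int|Y_j|^2\,dt=c\int_{\mathbb R}|\widehat G_j(r\theta)|^2\,dr.$$
Averaging over $\theta$ and using polar coordinates, we get, for every $j\ne0$,
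$$\mathcal D_0\ge c\int|\widehat G_j(\zeta)|^2|\zeta|^{-k}\,d\zeta. \tag{5}$$
With $|j|=1$, (4) and (5) yield $\mathcal D_0\ge cL^{-k}$. This proves all the lower bounds except the logarithmic one.

From now on $q=k$. We construct a second prior and mix the two with equal weights. If $\mathcal D_0>L^{-1/2}$, the flat half already gives the required bound. We may thus assume
$$\mathcal D_0\le L^{-1/2}. \tag{6}$$

*Step 3: curved concepts.* For a small $\kappa=\kappa(d)>0$ chosen in Step 5, put
$$\mathcal J=\{j\in\mathbb Z^k:0<\|j\|_\infty\le L^\kappa\},\qquad m=|\mathcal J|,\qquad \ell=m^{-5}.$$
Choose a coordinate $y$ of $w''$ uniformly at random, and call the other $k$ coordinates $x$. Draw $\alpha$ uniformly from the ball of radius $6n$ in $\mathbb R^k$.

Let $\Theta$ be a smooth function with values in $[0,1]$, supported in $(0,1)^k$ and equal to one on $[\ell,1-\ell]^k$, with $\|D^r\Theta\|\le C\ell^{-r}$ for $r=1,2$. Let $a_Q$, $Q\in\mathbb Z^k$, be independent variables with a fixed smooth density $\varrho$ supported in $[-1,1]$. Set
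$$b(x)=\ell^5\sum_Qa_Q\,\Theta(x/\ell-Q),\qquad t=y-\alpha\cdot x-b(x).$$

For large $L$, the function $b$ and its first two derivatives are bounded by one. The shear $(w',t,x)\mapsto w$ therefore satisfies the bounds of Definition 1 with some $B_0(d)$. The density of $(w',t,x)$ is positive and Schwartz. Its Rosenblatt transform, followed by the quantile functions of $p(s)$, defines a $B_0$-regular ground truth whose private block is equivalent to $(w',t)$.

For these concepts,
$$Y_j(t)=\int G_j\big(x,t+\alpha\cdot x+b(x)\big)\,dx,\qquad p(t)\le\min(1,Ce^{-ct^2}). \tag{7}$$

*Step 4: every frequency contributes.* We claim that, averaging over the prior,
$$\mathbb E\int|Y_j|^2\,dt\ge c(L|j|)^{-k}. \tag{8}$$
Drop the index $j$, and let $(\xi,r)$ be the frequencies dual to $(x,y)$. Let $U$ be the Fourier projection of $G$ onto $\{|r|\le M,\ |\xi|\le\sqrt n|r|\}$. By (4), at least one of the $n$ choices of $y$ gives $\|U\|_2\ge\|G\|_2/\sqrt{2n}$. Fix this choice, and fix $b$.

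Write $G^b(x,y)=G(x,y+b(x))$. The map $G\mapsto G^b$ is unitary. Let $\Pi$ be the Fourier projection onto $\{|r|\le M,\ |\xi|\le6n|r|\}$. By (7), $\widehat Y(r)=c\,\widehat{G^b}(-r\alpha,r)$. Substituting $\xi=-r\alpha$ gives
$$\mathbb E_\alpha\|Y\|_2^2\ge cM^{-k}\|\Pi G^b\|_2^2 .$$

Let $U_r(x)$ be the partial Fourier transform of $U$ in $y$. That of $U^b$ is $e^{irb(x)}U_r(x)$. It vanishes for $|r|>M$, and its $x$-gradient has $L^2$ norm at most $(\sqrt n+1)|r|\,\|U_r\|_2$. Chebyshev's inequality gives $\|(1-\Pi)U^b\|_2\le\|U\|_2/(3\sqrt n)$. Consequently,
$$\|U\|_2^2=\langle G^b,U^b\rangle\le\|\Pi G^b\|_2\|U\|_2+\frac{\|G\|_2\|U\|_2}{3\sqrt n}.$$
Hence $\|\Pi G^b\|_2\ge\|G\|_2/(3\sqrt n)$, which proves (8).

Let $W(t)=\sum_{j\in\mathcal J}|Y_j(t)|^2$. Summing (8), we obtain
$$\mathbb E\int W\,dt\ge cL^{-k}\sum_{j\in\mathcal J}|j|^{-k}\ge c\kappa L^{-k}\log L. \tag{9}$$

*Step 5: large values of $W$ are rare.* Fix the coordinate $y$, the slope $\alpha$ and the value $t$. Let $\chi$ be a fixed smooth compactly supported cutoff equal to one on the unit ball, and put
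$$H(x,y)=\chi(\ell x)\,\ell^{-5}\varrho\big((y-t-\alpha\cdot x)/\ell^5\big).$$
Outside a set of $x$ of Gaussian measure $O(\ell)$, we have both $\chi(\ell x)=1$ and $b(x)=\ell^5a_Q$, where $Q$ indexes the cell containing $x$. Since $|G_j(x,y)|\le\gamma_k(x)$, it follows that
$$\mathbb E_bY_j(t)=\int G_jH+O(\ell).$$
By Cauchy–Schwarz, (5) and (6),
$$\Big|\int G_jH\Big|\le C\mathcal D_0^{1/2}\Big(\int|\widehat H|^2|\zeta|^k\,d\zeta\Big)^{1/2}\le CL^{-1/4}\ell^{-C}.$$
The last step bounds the integral by the Sobolev norm of $H$ of order $k$, uniformly in $t$ and $\alpha$. Choose $\kappa$ so small that the right side is at most $\ell$ for large $L$. Then $|\mathbb E_bY_j(t)|\le C\ell\le m^{-2}/2$.

Splitting (7) over the cells writes $Y_j(t)$ as an absolutely convergent sum of independent terms. Term $Q$ is bounded by the Gaussian mass $\pi_Q$ of its cell, and $\sum_Q\pi_Q^2\le\max_Q\pi_Q\le\ell$. Hoeffding's inequality, applied to real and imaginary parts, gives
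$$\Pr_b\big(|Y_j(t)|>m^{-2}\big)\le4e^{-cm^{-4}/\ell}=4e^{-cm}.$$
Thus $\Pr_b(W(t)>m^{-3})\le4me^{-cm}$. As $W\le mp^2$, the bound on $p$ in (7) implies
$$\mathbb E\int W\,\mathbf 1\{W>m^{-3}\}\,dt\le Cm^2e^{-cm}. \tag{10}$$

*Step 6: from Fourier coefficients to information.* For a law $\mu$ on the cube, let $\mu_j=\int e^{2\pi i\,j\cdot v}d\mu$ and $S=\sum_{j\in\mathcal J}|\mu_j|^2$. The function $\phi(v)=\sum_{j\in\mathcal J}\overline{\mu_j}e^{2\pi i\,j\cdot v}$ is real, and
$$\int\phi\,d\mathcal U=0,\qquad\int\phi\,d\mu=\int\phi^2d\mathcal U=S,\qquad|\phi|\le\sqrt{mS}.$$
Take $h=1/(2\max(1,\sqrt{mS}))$. The variational formula for relative entropy, with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\mathrm{KL}(\mu\|\mathcal U)\ge hS-h^2S\ge\tfrac14\min(S,1/m).$$

Apply this to $\mu=P_{v\mid t}$. Here $W=p^2S\le pS$. If $W\le m^{-3}$, then $W^2\le m^{-3}\cdot mp^2$, so also $W\le p/m$. Therefore
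$$\mathcal D(t)\ge\tfrac14\int W\,\mathbf 1\{W\le m^{-3}\}\,dt .$$
The right side of (10) decays faster than every power of $L$. By (9), the prior mean of $\mathcal D(t)$ is at least $cL^{-k}\log L$ for large $L$. ∎

#### Proof of Theorem 2

We use $|T_\eta-T|\le\eta$, $|T_\eta'|\le1$ and $|T_\eta''|\le C/\eta$. Also $T_\eta=T$ at distance at least $\eta$ from $\mathbb Z$.

Multiplicative constants depend only on $d$ in Steps 1 and 2, and may also depend on $B$ in Steps 3 to 6. The exponents $C_0,C_1,C_2$ depend only on $d$.

*Step 1: admissibility.* Fix the seed. The map $(y_0,\dots,y_j)\mapsto(f_1,\dots,f_j,y_j)$ is inverted by the recursion
$$y_{i-1}=\big(f_i-T_\eta(\lambda Ny_i+\varphi_i)\big)/\varepsilon_i,\qquad i=j,\dots,1 .$$
It is a diffeomorphism with constant Jacobian determinant. Its inverse has Lipschitz constant at most $\sqrt{j+1}\,(3N)^j/(\varepsilon_1\cdots\varepsilon_j)\le\Lambda_j$. Both maps have bounded derivatives of every positive order.

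Hence $(f,y_q,\dots,y_{d-1})$ is a diffeomorphic image of $w$ with a positive Schwartz density. The Rosenblatt transform gives an admissible model with uniform latent density. Its public block $v=z_{\mathbb C}$ is a one-to-one function of $f$.

*Step 2: sensitivity.* Keep the seed fixed. Let $H$ be the distribution function of $T_\eta(\tau_j)$. Since $\tau_j \bmod 2$ has a bounded density, the law of $T_\eta(\tau_j)$ is the sum of a measure with density at most $C$ and a measure of mass at most $C\eta$.

This variable is independent of $(y_{j-1},f_{<j})$. Writing $\pi$ for the density of that pair, we have $v_j=V_j(f_j,f_{<j})$, where
$$V_j(z,f_{<j})=\int H(z-\varepsilon_jy)\,\pi(y\mid f_{<j})\,dy .$$
Step 1 gives $|\nabla\log\pi|\le\Lambda_{j-1}r$, where $r=|(y_0,\dots,y_{j-1})|$. In particular,
$$\sup_y\pi(y\mid f_{<j})\le\int|\partial_y\pi(y\mid f_{<j})|\,dy\le\Lambda_{j-1}\mathbb E[r\mid f_{<j}].$$
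By (3), $\eta\Lambda_{j-1}\le\varepsilon_j$. It follows that
$$0\le\partial_zV_j\le C+C\frac{\eta\Lambda_{j-1}}{\varepsilon_j}\mathbb E[r\mid f_{<j}]\le C\,\mathbb E[1+r\mid f_{<j}].$$

The remaining derivatives are
$$\nabla_{f_{<j}}V_j=\operatorname{Cov}\big(H(z-\varepsilon_jy_{j-1})-H(z),\ \nabla_{f_{<j}}\log\pi\ \big|\ f_{<j}\big).$$
The first argument is bounded by $C(\varepsilon_jr+\eta)\le C\varepsilon_j(1+r)$. Since $\varepsilon_j\Lambda_{j-1}\le1$, the covariance has norm at most $C\,\mathbb E[1+r^2\mid f_{<j}]$. Thus $\mathbb E|\nabla V_j|^2\le C$. As $\|D_wf\|\le2N+1$, the chain rule proves (i).

*Step 3: a smoothing estimate.* Let $w=\psi(t,x)$ as in Definition 1. The leakage equals $I(t;f\mid\omega)$. The density $\rho=(\gamma_d\circ\psi)|\det D\psi|$ of $(t,x)$ satisfies $|\nabla_x\log\rho|\le C(1+|w|)$. It therefore changes by at most a constant factor on an $x$-ball of radius $1/(1+|w|)$, which gives $\rho(x\mid t)\le C(1+|w|)^k$. Consequently,
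$$\int|\nabla_x\rho|\,dt\,dx\le C,\qquad\mathbb E\int\rho(x\mid t)^2dx\le C. \tag{11}$$

Let $\mathsf d(f,f')$ denote the total variation norm, normalised as an $L^1$ distance, between the laws of $(\omega,t,f)$ and $(\omega,t,f')$. Let $\nu\sim\mathcal N(0,I_q)$ be independent of all other variables. It is used only in the analysis.

Let $\chi=\chi(\tau)\in[0,1]$ be smooth and $2$-periodic in each coordinate. Suppose that, on its support,
$$\|D_yf\|,\quad\|D_y^2f\|,\quad|\nabla_y\chi|,\quad1/\sigma_{\min}(D_yf)$$
are all at most $\Lambda$, where $\Lambda\ge1$. We claim that, for $0<\delta\le1$,
$$\mathsf d(f,f+\delta\nu)\le2\,\mathbb E(1-\chi)+C\Lambda^{C_0}\delta^{1/9}. \tag{12}$$

We use regularised integration by parts, as in Nourdin & Poly (2013) and Bogachev et al. (2018). Let $J=D_xf=(D_yf)R(D_x\psi)$ and $\Delta=\det JJ^\top$. For $h\in\mathbb R^q$ and $0<\kappa\le1$, set
$$X=\frac{\chi\,J^\top\operatorname{adj}(JJ^\top)h}{\Delta+\kappa},\qquad\vartheta=\frac{\chi\Delta}{\Delta+\kappa}.$$
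Then $JX=\vartheta h$ and $|X|+|\operatorname{div}_xX|\le C\Lambda^{C_0}|h|\kappa^{-2}$. For a smooth compactly supported test function with $|\phi|\le1$,
$$\vartheta\,[\phi(t,f+h)-\phi(t,f)]=\int_0^1X\cdot\nabla_x[\phi(t,f+rh)]\,dr .$$
For a fixed seed, integrate this identity against $\rho$, integrate by parts in $x$, and use (11). Take the supremum over $\phi$, and then average over the seed and over $h=\delta\nu$. We obtain
$$\mathsf d(f,f+\delta\nu)\le2\,\mathbb E(1-\vartheta)+C\Lambda^{C_0}\delta\kappa^{-2}. \tag{13}$$

To bound the first term, note that $1-\vartheta\le1-\chi+\chi(\kappa/\Delta)^{1/4}$. Let the rows of $P$ be an orthonormal basis of the row space of $D_yf$. Let the columns of $Q$ be an orthonormal basis of the range of $D_x\psi$. On the support of $\chi$,
$$\Delta\ge(B\Lambda)^{-2q}\det\big((PRQ)(PRQ)^\top\big).$$
The matrix $P$ depends only on $(\lambda,\tau\bmod2)$, and $Q$ only on $w$. Because the phase $\varphi$ is uniform, $R$ is independent of $(\lambda,\tau\bmod2,w)$.

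Conditionally on these variables, the last determinant therefore has Wilks' distribution. This is the law of a product of independent $\mathrm{Beta}(\frac{k-i+1}2,\frac{d-k}2)$ variables, $1\le i\le q$ (Anderson, 2003, Section 8.4). Since $q\le k$, its moment of order $-1/4$ is finite. Hence $\mathbb E[\chi\Delta^{-1/4}]\le C\Lambda^{q/2}$. Taking $\kappa=\delta^{4/9}$ in (13), and enlarging $C_0$ if needed, proves (12).

*Step 4: comparison with an ideal fold.* Put $\beta=N^{-2d}$. Choose $\chi$ to vanish when some $\tau_j$ is within $\beta$ of $\mathbb Z$, and to equal one when all are at distance at least $2\beta$, with $|\nabla_\tau\chi|\le C/\beta$. Then $\mathbb E(1-\chi)\le C\beta$.

For every $a\ge2d$ we have $\eta<\beta$. On the support of $\chi$, it follows that $D_y^2f=0$ and $\sigma_{\min}(D_yf)\ge N-1$. Thus (12) holds with $\Lambda=CN^{2d+1}$, which does not depend on $a$. Now fix
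$$a_0=9\big((2d+1)C_0+2d\big),\qquad\delta=N^{-a_0},\qquad a=a_0+2d .$$
With $T$ acting coordinatewise, define $f^\circ=T(\tau+\delta\nu)$. We make three comparisons.

- By (12), $\mathsf d(f,f+\delta\nu)\le C\beta$.
- By the bound for a shifted Gaussian, $\mathsf d(f+\delta\nu,T(\tau)+\delta\nu)\le C\,\mathbb E|f-T(\tau)|/\delta\le C\beta$.
- We have $T(\tau_j)+\delta\nu_j=T(\tau_j+\delta T'(\tau_j)\nu_j)$ unless $\operatorname{dist}(\tau_j,\mathbb Z)\le\delta|\nu_j|$, an event of probability $O(\delta)$. The vector $(T'(\tau_j)\nu_j)_j$ is standard Gaussian and independent of $(\omega,w)$. Hence $\mathsf d(T(\tau)+\delta\nu,f^\circ)\le C\delta\le C\beta$.

Together they give
$$\mathsf d(f,f^\circ)\le C\beta. \tag{14}$$

*Step 5: the ideal fold is nearly uniform.* This step is a continuous version of the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989). Let $p^\circ$ be the density of $f^\circ$ given $(\omega,t)$.

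The map $T$ sends the uniform law on $(\mathbb R/2\mathbb Z)^q$ to $\mathcal U$. Data processing for the $\chi^2$ divergence and Parseval's identity give
$$\mathcal E:=\mathbb E\int_{[0,1]^q}(p^\circ-1)^2\le\sum_{j\in\mathbb Z^q\setminus\{0\}}e^{-\pi^2\delta^2|j|^2}\,\mathbb E\big|\mathbb E[e^{i\xi_j\cdot w}\mid\omega,t]\big|^2,$$
where $\xi_j=\pi\lambda NR^\top(0,j,0,\dots,0)$.

The density of $\xi_j$ is at most $C$ times that of $\mathcal N(0,N^2|j|^2I_d)$. Let $\tilde w=\psi(t,\tilde x)$ be a conditionally independent copy of $w$ given $t$. Since $|w-\tilde w|\ge|x-\tilde x|/B$,
$$\mathbb E\big|\mathbb E[e^{i\xi_j\cdot w}\mid\omega,t]\big|^2\le C\,\mathbb E\,e^{-N^2|j|^2|x-\tilde x|^2/(2B^2)}\le C(N|j|)^{-k}.$$
The last step uses Young's convolution inequality and (11). Summing over $j$, and using $\log(1/\delta)=a_0\log N$, we get
$$\mathcal E\le\begin{cases}CN^{-k},&q<k,\\CN^{-k}\log N,&q=k.\end{cases} \tag{15}$$

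*Step 6: mutual information.* Total variation alone does not control information, so we also need a tail bound. Apply Step 3 with $\chi\equiv1$. Step 1 gives $\sigma_{\min}(D_yf)\ge1/\Lambda_q$, and $\|D_y^2f\|\le CN^2/\eta$. By (3), we may take $\Lambda$ to be a fixed power of $N$. In particular $\Delta>0$ almost surely, so $f$ has a density $p$ given $(\omega,t)$.

For $0<\delta'\le1$, the conditional density $p_{\delta'}$ of $f+\delta'\nu$ is at most $\delta'^{-q}$. Wherever $p>2\delta'^{-q}$, we thus have $p\le2|p-p_{\delta'}|$. By (12),
$$\Pr\big(p(f)>r\big)\le CN^{C_1}r^{-1/(9q)},\qquad r\ge2 .$$
Integrating this tail shows that, for $M=N^{C_2}$ with $C_2$ large enough,
$$\mathbb E\int_{\{p>M\}}p\log p\le C\beta. \tag{16}$$

For $0\le p\le M$, the quantity $p\log p-p+1$ is at most $(p-1)^2$, and also at most $|p-1|\log M$. Moreover, $|p-1|\le2\max(|p^\circ-1|,|p-p^\circ|)$. Hence, on the part of the cube where $p\le M$,
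$$p\log p-p+1\le4(p^\circ-1)^2+2|p-p^\circ|\log M .$$
Outside the cube $p^\circ=0$, so $p\log p\le|p-p^\circ|\log M$ wherever $p\le M$. Since $\int_{[0,1]^q}(p-1)\le0$, (14) and (16) give
$$\mathbb E\int p\log p\le4\mathcal E+C\beta\log N .$$

Use the reference density $p_*=(1-\beta)\mathbf 1_{[0,1]^q}+\beta\gamma_q$. By (14), $f$ leaves the cube with probability $O(\beta)$. Since $|f-T(\tau)|\le CN^{-a}(1+|w|)$, we also have $\mathbb E[|f|^2;f\notin[0,1]^q]\le C\beta$. It follows that $-\mathbb E\log p_*(f)\le C\beta\log N$. Therefore
$$I(t;f\mid\omega)\le\mathbb E\int p\log\frac p{p_*}\le4\mathcal E+CN^{-2d}\log N .$$
With (15), this proves (ii).

*Step 7: arbitrary ground truths.* Let $(t,x)$ be the coordinatewise Gaussianised factors, so that $w=\psi(t,x)$ for a smooth diffeomorphism $\psi$. Fix $\epsilon>0$. Keep the encoder unchanged, and replace the density of $(t,x)$ by a smooth compactly supported product density within $\epsilon$ in $L^1$.

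The new density satisfies (11). On its support, $w$ is bounded and $\psi$ is bi-Lipschitz with bounded second derivative. These properties suffice for the proofs of (12), (14) and (15). Those estimates therefore hold with constants that depend on $\psi$ and $\epsilon$, but not on $N$.

Under the new density, the law of $(\omega,t,f)$ is thus within $o(1)$ of $P_\omega\otimes P_t\otimes\mathcal U$. Under the original density, the corresponding distance is at most $2\epsilon+o(1)$. Replacing $\mathcal U$ by $P_{f\mid\omega}$ at most doubles it. Given the seed, $f$ and $z_{\mathbb C}$ determine each other, as do $t$ and $s_{\mathbb P}$. Letting $N\to\infty$ and then $\epsilon\to0$ proves (iii). ∎
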